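# What Can a Placebo Zone Detect in RDD? One Bandwidth versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Placebo-zone methods re-estimate a sharp regression discontinuity design (RDD) at every false threshold in a range of the running variable. We ask which regression functions make all of these estimates unbiased.

For equally spaced data and the uniform-kernel local linear estimator, any two bandwidths $b<B$ leave only quadratics, exactly when the zone has at least $2(b+B)-5$ points. With long enough zones on both sides, the cubic model of Kettlewell and Siminski is therefore necessary, as well as sufficient, for placebo bias to equal real bias.

We then study population estimators of any order $p\ge1$, with a uniform running variable and a uniform or triangular kernel. At one bandwidth, zero placebo bias is compatible with any real bias. At two bandwidths with a rational ratio, in a zone longer than $2(b+B)$, it forces a polynomial. Rationality cannot be dropped in general.

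Finally, take such zones on both sides, a linear treatment effect and a bounded third derivative. A root mean squared placebo bias of $\delta$ then limits the real bias of the uniform-kernel local linear estimator to order $\delta^{2/9}$, and this exponent is sharp.

## 1 Introduction

In a sharp RDD, treatment begins when a running variable $X$ crosses zero. Writing $m(x)=E[Y\mid X=x]$, the target is

$$\tau=\lim_{x\downarrow0}m(x)-\lim_{x\uparrow0}m(x).$$

Local polynomial estimates of $\tau$ can be biased by curvature in $m$. Researchers therefore repeat the estimation at placebo thresholds, where there is no jump, and are reassured by estimates near zero.

Kettlewell and Siminski (2022) (KS) run many candidate estimators through a whole placebo zone and select the one with the smallest root mean squared placebo estimate. Their optimality proof assumes that $m$ is a cubic with a jump and a kink at zero, so that placebo bias equals real bias. They offer this as a sufficient condition.

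We ask the reverse question. If an estimator is unbiased at *every* placebo threshold, what have we learned about $m$, and about the bias at the real threshold?

The answer depends on how many bandwidths are tried. One bandwidth has blind spots, which can hide any amount of real bias. Two bandwidths, under the conditions below, have no blind spot in common except low-order polynomials. We find the zone length at which this happens, and the exact order of the real bias that a small placebo bias can conceal.

Placebo thresholds have a long history in RDD. Imbens and Lemieux (2008) recommend them as a specification check, and Cattaneo and Titiunik (2022) interpret them as tests of continuity. Ganong and Jäger (2018) justify them by randomizing the threshold, whereas ours is fixed. We know of no earlier description of the functions that pass. Our bias bounds take a smoothness constant as given, consistent with the limits on adaptation in Armstrong and Kolesár (2018).

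The closest mathematical results are the two-radius theorems of Delsarte (1958) and Zalcman (1972), and the local version of Berenstein and Gay (1986). In that literature, two convolutions determine a function when their transforms have no common zero. The critical length is a sum of window lengths, as it is for periods in Fine and Wilf (1965). We borrow this framework.

Our contribution is to prove the zero condition for RDD weights, and to derive sharp stability and bias bounds. The outcome reverses the classical one. Two plain moving averages fail at every rational ratio and need a Diophantine condition for stability (Casey & Walnut, 1994). Our estimators succeed, stably, at every rational ratio. The use of transcendence to exclude common zeros goes back to Siegel's (1929) work on Bessel functions.

Section 2 treats local linear estimation with equally spaced data. Section 3 covers other orders and kernels. Section 4 bounds the real bias, and Section 5 concludes. Proofs are in the appendices.

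## 2 Local Linear Estimation with Equally Spaced Data

As in the stylized simulations of KS, let $X$ take the values $\pm\frac12,\pm\frac32,\dots$. Consider the uniform-kernel local linear estimator with integer bandwidth $c\ge2$. Its expectation at an integer threshold $t$ is

$$P_cm(t)=\sum_{u=1/2}^{c-1/2}w_c(u)\,[m(t+u)-m(t-u)],\qquad w_c(u)=\frac{4c^2-1-6cu}{c(c^2-1)}.$$

The placebo zone consists of the $L$ points in $(0,L)$. A function $m$ **passes at bandwidth $c$** if $P_cm(t)=0$ for all $c\le t\le L-c$. Quadratics always pass. At one bandwidth, the functions that pass solve a recurrence of order $2c-1$, so they form a space of that dimension.

**Theorem 1.** *Let $2\le b<B$ and $L\ge2B$ be integers. The functions on the zone that pass at both $b$ and $B$ form a space of dimension*

$$\max\{3,\;2(b+B)-2-L\}.$$

*In particular, only quadratics pass if and only if $L\ge2(b+B)-5$.*

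Even adjacent bandwidths suffice. This gives a converse to the bias identity in Appendix A of KS.

**Corollary 1.** *Suppose there is a zone of $L\ge2(b+B)$ points on each side of zero. For each of $b$ and $B$, the bias at every placebo threshold equals the real bias $P_cm(0)-\tau$ if and only if, at all design points,*

$$m(x)=\theta_0+\theta_1x+\theta_2x^2+\theta_3x^3+(\tau+\vartheta x)\mathbf 1(x>0).$$

## 3 Other polynomial orders and kernels

From now on, $X$ is continuous and we study the population value of an estimator with a fixed, symmetric bandwidth. We assume:

1. $X$ is uniformly distributed.
2. The estimator has order $p$ and kernel $(1-|u|)^\gamma$, for integers $p,\gamma\ge0$ that are not both zero. The uniform kernel is $\gamma=0$ and the triangular kernel is $\gamma=1$.
3. $m(x)=f(x)+\tau(x)\mathbf 1(x\ge0)$, where $f$ is the untreated regression function and $\tau(\cdot)$ is a polynomial of degree at most $p$.

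Let $K$ be the equivalent kernel. It equals $(1-u)^\gamma$ times a polynomial of degree at most $p$. Its moments $\mu_j=\int_0^1u^jK(u)\,du$ satisfy $\mu_0=1$ and $\mu_1=\dots=\mu_p=0$. Redefine

$$P_cf(t)=\int_0^1K(u)\,[f(t+cu)-f(t-cu)]\,du.$$

The real bias is $P_cf(0)$, and the placebo bias at $|t|\ge c$ is $P_cf(t)$. Passing is defined as before, with real $t$. Let $q$ be $p$ rounded up to an even integer. Polynomials of degree at most $q$ always pass.

### 3.1 One bandwidth

**Theorem 2.** *Under assumptions 1–3, for every $b>0$ there is a smooth $f$, rapidly decreasing together with all its derivatives, such that*

$$P_bf(0)=1\qquad\text{and}\qquad P_bf(t)=0\quad\text{for all }|t|\ge b.$$

Multiples of $f$ give any real bias, even with infinite zones on both sides.

### 3.2 Two bandwidths

For $f\in L^2(0,L)$, put

$$\delta_+(f)^2=\sum_{c\in\{b,B\}}\int_c^{L-c}P_cf(t)^2\,dt.$$

Let $\|f\|_*$ be the $L^2(0,L)$ distance from a $(\gamma+1)$-fold antiderivative of $f$ to the polynomials of degree at most $q+\gamma+1$.

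**Theorem 3.** *Under assumptions 1–3, let $b<B$ have a rational ratio.*

*(a) If $L>2(b+B)$, only polynomials of degree at most $q$ pass at both bandwidths. Moreover, $\|f\|_*\le C\delta_+(f)$, with $C$ independent of $f$. For the uniform kernel, also $\delta_+(f)\le C\|f\|_*$.*

*(b) If $2B<L<2(b+B)$, an infinite-dimensional space of smooth functions passes at both bandwidths.*

*(c) If $L>4B$, the first conclusion of (a) holds even when both bandwidths are checked only at the common thresholds $B\le t\le L-B$.*

Part (c) reflects the practice of KS. For the uniform kernel, part (a) says that the placebo criterion measures lack of polynomial fit in the cumulated regression function, the kind of quantity tested by Stute (1997).

Two of the restrictions are needed. First, the excluded case $p=\gamma=0$ is a difference in means. There, a function of period $h$ passes at every multiple of $h$.

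Second, irrational ratios can fail. For $p=4$ and $\gamma=0$,

$$K(u)=25-300u+1050u^2-1400u^3+630u^4.$$

The function $J(c)=\int_0^1K(u)\sin(cu)\,du$ is positive for small $c>0$, since $\mu_5=1/252$. At positive multiples of $2\pi$ it equals $20/c-840/c^3$, which is negative at $2\pi$ and positive at $4\pi$. So $J$ has two positive zeros. As $P_c\sin(t)=2J(c)\cos t$, the function $\sin x$ passes at both of these bandwidths.

### 3.3 Model selection

Theorem 3 requires two candidates to pass. A selection rule only requires one to win, and the winner may owe its success to a blind spot.

**Corollary 2.** *Under assumptions 1–3, take finitely many bandwidths with rational ratios, the largest being $B$. Let $L>4B$, and use the thresholds $B\le|t|\le L-B$. There is a smooth $f$ for which $B$ is the only candidate with zero placebo bias throughout, and also the only candidate with nonzero real bias.*

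## 4 Using placebo estimates to bound the real bias

Now take zones $(-L,0)$ and $(0,L)$, and a finite set $\mathcal B$ of bandwidths below $L/2$. Define

$$\Delta(f)^2=\sum_{c\in\mathcal B}\int_{c\le|t|\le L-c}P_cf(t)^2\,dt.$$

Up to normalization, $\Delta$ is the root mean squared placebo bias.

Let $\mathcal F_s$ contain the functions $f\in C^s[-L,L]$ with $|f^{(s)}|\le1$. A linear effect with $s=3$ is essentially the model of Ghosh, Imbens and Wager (2025). For a given $c\in\mathcal B$, the largest real bias compatible with placebo bias $\delta$ is

$$\Omega(\delta)=\sup\{|P_cf(0)|:\ f\in\mathcal F_s,\ \Delta(f)\le\delta\}.$$

With one bandwidth, Theorem 2 gives $\Omega(0)>0$.

**Theorem 4.** *Under assumptions 1–3, suppose $\mathcal B$ contains $b<B$ with a rational ratio and $L>2(b+B)$. Let $s>q$ be an integer. Put $r=0$ for even $p$ and $r=p+1$ for odd $p$. As $\delta\to0$,*

$$\Omega(\delta)\asymp\delta^{\lambda},\qquad \lambda=\frac{s-r}{s+\gamma+3/2}.$$

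Adding finitely many further bandwidths does not improve the exponent.

**Table 1: The exponent $\lambda$ with a bounded third derivative**

| Estimator | Uniform kernel | Triangular kernel |
|---|---|---|
| Local linear | 2/9 | 2/11 |
| Local quadratic | 2/3 | 6/11 |

Notes: Entries follow from Theorem 4 with $s=3$. A larger exponent means that small placebo bias is more informative.

Local linear estimation fares worse because its placebos ignore curvature, while its real bias responds to a change in curvature at zero. In the extreme case, $x|x|$ passes at every bandwidth. Yet this is the least favorable function under a second-derivative bound (Kolesár & Rothe, 2018).

To add sampling error, consider the white noise model $dY=m(x)\,dx+n^{-1/2}dW$. Let $\hat\Delta$ be $\Delta$ computed from the placebo estimates. Reject when $\hat\Delta$ exceeds its $1-\alpha$ quantile under $f=0$.

**Corollary 3.** *Under the conditions of Theorem 4, the power of this test tends to one along any $f_n\in\mathcal F_s$ with $n^{\lambda/2}|P_cf_n(0)|\to\infty$. For any positive $\beta_n=o(n^{-\lambda/2})$, there are $f_n\in\mathcal F_s$ with real bias at least $\beta_n$ and power tending to $\alpha$.*

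For the uniform-kernel local linear estimator with $s=3$, this boundary is $n^{-1/9}$. Its standard error is of order $n^{-1/2}$.

## 5 Conclusion and practical considerations

A placebo exercise intended as evidence of low bias should report results at two or more bandwidths, and all of them should look good. In our settings, a zone longer than four times the maximum bandwidth is enough to remove their common blind spots.

Bounding the real bias requires zones on both sides. A one-sided zone, as in the applications of KS, describes the regression function on that side only. Even with two sides, Table 1 shows that the assurance for local linear estimation is weak.

Our results concern sharp designs, a uniform or equally spaced running variable, and fixed symmetric bandwidths. The constants depend on the bandwidths, and we have not computed them. For continuous $X$, we have not treated $L=2(b+B)$ or classified the irrational ratios.

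## Appendix A: Proofs for Section 2

Direct summation gives

$$\sum w_c=1,\quad\sum uw_c=0,\quad\sum u^2w_c=-\frac{2c^2+1}{12},\quad\sum u^3w_c=-\frac{c(4c^2-1)}{20}.\tag{A1}$$

Define the polynomial

$$F_c(\xi)=\sum_uw_c(u)\big(\xi^{c-1/2+u}-\xi^{c-1/2-u}\big).$$

Since $w_c(c-\frac12)\ne0$, it has degree $2c-1$ and a nonzero constant term. Its roots are symmetric under $\xi\mapsto1/\xi$. By (A1), the root $1$ has multiplicity exactly three.

**Lemma 1.** *For $2\le b<B$, $\gcd(F_b,F_B)=(\xi-1)^3$.*

*Proof.* The case $b=2$ is immediate, so let $b\ge3$.

*Step 1: an equation for the roots.* Write $\xi=e^z\ne1$. Telescoping gives

$$\sum_u\sinh zu=\frac{\cosh cz-1}{2\sinh(z/2)},\qquad\sum_u\cosh zu=\frac{\sinh cz}{2\sinh(z/2)}.$$

Differentiating the second identity evaluates $\sum u\sinh zu$. Put $\beta=c^{-2}$ and $v=3\coth(z/2)/c$. Then $F_c(\xi)=0$ is equivalent to $(2+\beta)\cosh cz+4-\beta=v\sinh cz$, that is,

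$$(2+\beta-v)\xi^{2c}+2(4-\beta)\xi^c+(2+\beta+v)=0.$$

Suppose $c\ge3$ and $|v|\le1$. Using the principal square root, set

$$U=4-\beta+\sqrt{12-12\beta+v^2},\qquad G=\frac{U}{2+\beta-v}.$$

The two solutions for $\xi^c$ are $-G$ and $-(2+\beta+v)/U$.

The square root has real part above 3. So $\operatorname{Re}U>6.8$ and $|U|<8$. Also $\operatorname{Re}(2+\beta\pm v)\ge1$ and $|2+\beta\pm v|\le28/9$. Hence $2<|G|<8$ and $|\arg G|<\pi$, while the other solution has modulus below 1. Thus, when $|\xi|>1$ and $|v|\le1$,

$$F_c(\xi)=0\iff\xi^c=-G.\tag{A2}$$

*Step 2: locating all roots of $F_b$.* Take $c=b$. For $k=1,\dots,b-2$, consider the rectangle

$$\log2\le\operatorname{Re}bz\le\log8,\qquad2\pi k\le\operatorname{Im}bz\le2\pi(k+1).$$

For $z=x+iy$ in this rectangle, $y\in[2\pi/b,\,2\pi-2\pi/b]$. Therefore

$$|\coth(z/2)|^2=\frac{\cosh x+\cos y}{\cosh x-\cos y}\le\max\{1,\cot^2(\pi/b)\}\le(b/3)^2,$$

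so $|v|\le1$.

The continuous map $z\mapsto[\log G+(2k+1)\pi i]/b$ sends the rectangle into its interior. By Brouwer's theorem it has a fixed point, which gives a root by (A2). These $b-2$ roots have distinct arguments in $(0,2\pi)$. With their reciprocals and the triple root at 1, they account for all $2b-1$ roots.

*Step 3: none is a root of $F_B$.* Fix one of the $b-2$ roots $\xi$ outside the unit circle. Let $c\ge b$ vary over the reals, so that $|v|\le1$ still holds. Since $c\,\partial_c\beta=-2\beta$ and $c\,\partial_cv=-v$,

$$c\,\partial_c\log G=\frac1U\left[2\beta+\frac{12\beta-v^2}{\sqrt{12-12\beta+v^2}}\right]+\left[1-\frac{2-\beta}{2+\beta-v}\right].$$

The first term has modulus at most $(2/9+7/9)/6.8<0.15$. The second has real part at most $1-(2-\beta)/(3+\beta)\le11/28<0.4$. Hence

$$c\,\partial_c\log|G|<0.55<\log2<\log|G|.$$

So $c^{-1}\log|G|$ is strictly decreasing. It equals $\log|\xi|$ at $c=b$, and therefore not at $c=B$. By (A2), $F_B(\xi)\ne0$. The reciprocals follow by symmetry. ∎

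**Proof of Theorem 1.** Identify $m$ with the linear functional $\xi^j\mapsto m(j+\frac12)$ on polynomials of degree below $L$. It passes at both bandwidths exactly when it annihilates the range of

$$(T_1,T_2)\mapsto T_1F_b+T_2F_B,\qquad\deg T_1\le L-2b,\quad\deg T_2\le L-2B.$$

The domain has dimension $2L-2(b+B)+2$. By Lemma 1, the kernel consists of polynomial multiples of $(F_B,-F_b)/(\xi-1)^3$. It has dimension $\max\{0,L-2(b+B)+5\}$. Subtracting the rank from $L$ gives the formula. ∎

**Proof of Corollary 1.** Suppose the biases are equal. On each side, the first differences of $m$ pass at both bandwidths. By Theorem 1, $m=\sum_{j\le3}\theta_j^\pm x^j$ on the two sides. The placebo biases are $2\theta_3^\pm\sum u^3w_c$, so $\theta_3^+=\theta_3^-$. By (A1), real bias minus placebo bias is

$$(\theta_0^+-\theta_0^--\tau)-\frac{2c^2+1}{12}(\theta_2^+-\theta_2^-).$$

This vanishes at two values of $c$ only if both parentheses vanish. The same calculation proves the converse. ∎

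## Appendix B: Proofs for Section 3

### B.1 Properties of the estimator

The polynomial $K(u)/(1-u)^\gamma$ is orthogonal to all degrees below $p$ under the weight $u(1-u)^\gamma$. Rodrigues' formula therefore gives

$$uK(u)=\text{const}\cdot\frac{d^p}{du^p}\big[u^{p+1}(1-u)^{p+\gamma}\big].$$

Consequently:

- $K$ has rational coefficients and degree $p+\gamma$.
- $K(0)\ne0$, and $K$ vanishes to order exactly $\gamma$ at 1.
- If $\gamma=0$, then $|K(0)/K(1)|=p+1$. So $|K(0)|>|K(1)|$ in every case allowed by assumption 2.
- $\mu_j\ne0$ for $j>p$, by $p$ integrations by parts.

Let $d=p+\gamma+1$ and define

$$H_z(u)=\sum_{j<d}(-1)^jK^{(j)}(u)z^{-j-1},\qquad A(z)=H_z(1),\qquad M(z)=H_{-z}(0)-H_z(0).$$

As $z\to\infty$, $z^{\gamma+1}A(z)$ has a nonzero limit and $zM(z)\to-2K(0)$. Since $H_z'+zH_z=K$, the operator $P_c$ multiplies $e^{zx}$ by $\Psi(cz)$, where

$$\Psi(z)=2\int_0^1K(u)\sinh zu\,du=A(z)e^z+M(z)-A(-z)e^{-z}.\tag{B1}$$

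Write $D=d/dx$, and define polynomials $a_c^\pm(z)=z^dA(\pm cz)$ and $a_c^0(z)=z^dM(cz)$. If $f=D^dg$, integration by parts gives

$$P_cf(t)=a_c^+(D)g(t+c)+a_c^0(D)g(t)-a_c^-(D)g(t-c).\tag{B2}$$

**Lemma 2.** *$\Psi$ has no nonzero algebraic zero.*

*Proof.* We first show that $A(z)=0$ implies $\operatorname{Re}z>0$, by an energy argument familiar from Galerkin time-stepping methods.

Suppose $H_z(1)=0$. Then $(H_ze^{zu})'=Ke^{zu}$ shows that $H_z=(1-u)^{\gamma+1}V$, for a nonzero polynomial $V$ of degree $p-1$. (For $p=0$ this is already impossible.) The moment conditions give $\int_0^1(H_z'+zH_z)\,u\bar V\,du=0$. Taking real parts and integrating by parts,

$$\operatorname{Re}z\int_0^1u(1-u)^{\gamma+1}|V|^2\,du=\frac12\int_0^1(1-u)^\gamma(1+\gamma u)|V|^2\,du>0.$$

So $A(z)$ and $A(-z)$ never vanish together. If $\Psi(z)=0$ for an algebraic $z\ne0$, then (B1) is a nontrivial polynomial equation for $e^z$ with algebraic coefficients. This contradicts the Hermite–Lindemann theorem, which states that $e^z$ is transcendental for every nonzero algebraic $z$. ∎

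For bandwidths with a rational ratio, rescale $x$ so that $b<B$ are integers, and put $N=2(b+B)$. Let $S(z)$ be the matrix with columns $0,\dots,N-1$ and rows $(c,t)$, where $c\in\{b,B\}$ and $t$ is an integer with $c\le t\le N-1-c$. Row $(c,t)$ has entries

$$-A(-cz),\quad M(cz),\quad A(cz)\qquad\text{in columns}\qquad t-c,\quad t,\quad t+c,$$

and zeros elsewhere. There are $N$ rows.

**Lemma 3.** *$S(z)$ is invertible for large $|z|$, and $S(z)^{-1}=O(|z|^{\gamma+1})$.*

*Proof.* If $\gamma=0$, then $zS(z)$ converges to the Sylvester matrix of the two polynomials

$$c^{-1}\big[K(1)\xi^{2c}-2K(0)\xi^c+K(1)\big],\qquad c=b,B.$$

Because $|K(0)|>|K(1)|$, their roots have moduli $\rho^{\pm1/c}$ for a common $\rho>1$. They share no root, so the limit is invertible.

If $\gamma\ge1$, subtract $M(Bz)/M(bz)=O(1)$ times row $(b,t)$ from row $(B,t)$. Multiply the resulting row by $z^{\gamma+1}$, and each row $(b,t)$ by $z$. The new matrix converges. In its limit, row $(b,t)$ is nonzero exactly in column $t$. Row $(B,t)$ is supported on columns $t\pm b$ and $t\pm B$, and is nonzero in the latter two.

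A null vector of the limit thus vanishes at positions $b,\dots,2B+b-1$. For $j=b-1,\dots,0$ in turn, row $(B,j+B)$ shows that it vanishes at $j$, since the other columns involved lie in $[j+1,\,2B+b-1]$. The right end is symmetric. So the limit is invertible, and the row operations have size $O(|z|^{\gamma+1})$. ∎

### B.2 Proof of Theorem 2

For large real $\omega$, (B1) gives

$$i\omega\Psi(i\omega)=2K(1)\cos\omega-2K(0)+O(1/|\omega|).$$

So $|\omega\Psi(i\omega)|$ is bounded away from zero for large $|\omega|$, and $\Psi(bz)$ has finitely many zeros on the imaginary axis. Let $\Pi$ be a real polynomial with exactly these zeros, counted with multiplicity.

Choose a real $\varphi\in C_c^\infty(-b,b)$ with $\Pi(D)\varphi(0)=1$. Define $f$ by its Fourier transform:

$$\hat f(\omega)=\Pi(i\omega)\hat\varphi(\omega)/\Psi(ib\omega).$$

Every derivative of $\Psi(ib\omega)$ is bounded, so $\hat f$ is a Schwartz function. Hence $f$ is a real Schwartz function, and $P_bf=\Pi(D)\varphi$ has the required values. ∎

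### B.3 Proof of Theorem 3

**(a), uniqueness.** Let $I=(0,L-N+1)$. Its length exceeds 1, so the open intervals $I+j$, $0\le j<N$, cover $(0,L)$.

Take $g$ with $D^dg=f$. For $x\in I$, let $\mathbf f(x)$ and $\mathbf g(x)$ have entries $f(x+j)$ and $g(x+j)$. Let $\mathbf y(x)$ have entries $P_cf(x+t)$, indexed by the rows of $S$. All of these are placebo biases in the zone. Equation (B2) says that $(z^dS)(D)\,\mathbf g=\mathbf y$.

By Lemma 3, $S^{-1}=T/R$, where $R\in\mathbb Q[z]$ is nonzero and $T$ is a polynomial matrix with $\deg T\le\deg R+\gamma+1$. Applying $T(D)$ gives, in the sense of distributions on $I$,

$$R(D)\mathbf f=T(D)\mathbf y.\tag{B3}$$

If $f$ passes at both bandwidths, then $R(D)f=0$ on $(0,L)$. So $f=\sum_i\pi_i(x)e^{z_ix}$, with nonzero polynomials $\pi_i$ and distinct algebraic $z_i$.

The operator $P_b$ preserves each exponent and multiplies the top coefficient of $\pi_i$ by $\Psi(bz_i)$. Since $P_bf$ vanishes on an interval, $\Psi(bz_i)=0$ for each $i$. Lemma 2 gives $z_i=0$, so $f$ is a polynomial. Finally, $\mu_{q+1}$ is the first nonzero odd moment, so $P_b$ annihilates no polynomial of degree above $q$.

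**(a), stability.** Suppose that $\|f_k\|_*=1$ and $\delta_+(f_k)\to0$. After subtracting polynomials, we may write $f_k=D^{\gamma+1}\Phi_k$, where $\|\Phi_k\|_2=1$ and $\Phi_k$ is orthogonal to the polynomials of degree at most $q+\gamma+1$.

Put $R_1=z^{\gamma+1}R$. By (B3), the vector of shifts of $\Phi_k$ satisfies $R_1(D)\boldsymbol\Phi_k=T(D)\mathbf y_k$. The matrix $T/R_1$ is bounded at infinity. It is therefore a constant $T_\infty$ plus the Laplace transform of a matrix $E$ of exponential polynomials. One solution of the equation is

$$T_\infty\mathbf y_k(x)+\int_0^xE(x-x')\,\mathbf y_k(x')\,dx',$$

which tends to zero in $L^2(I)$.

On each $I+j$, then, $\Phi_k$ approaches the finite-dimensional kernel of $R_1(D)$. A subsequence converges in $L^2(0,L)$ to an exponential polynomial $\Phi$ of norm one. Convolution with a compactly supported function is continuous on distributions, so $D^{\gamma+1}\Phi$ passes at both bandwidths. By uniqueness, $\Phi$ is a polynomial of degree at most $q+\gamma+1$. This contradicts orthogonality.

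If $\gamma=0$, one integration by parts expresses $P_cf$ as an $L^2$-bounded operator applied to an antiderivative of $f$. That operator annihilates polynomials of degree at most $q+1$, which proves the reverse inequality.

**(b).** Let $k=\lfloor L\rfloor$, so $2B\le k<N$. Put $I_0=(L-k,1)$. For $x\in I_0$, the point $x+j$ lies in $[0,L]$ exactly when $0\le j<k$.

Form the analogue of $S$ with $k$ columns. It has $2k-N<k$ rows, so it has a nonzero null vector $(V_j)$ of real polynomials. For $\varphi\in C_c^\infty(I_0)$, set

$$g(x)=\sum_j\big(V_j(D)\varphi\big)(x-j),\qquad f=D^dg.$$

At placebo thresholds outside $I_0+\mathbb Z$, every term of (B2) is zero. At the others, (B2) vanishes by the choice of $(V_j)$. The map $\varphi\mapsto f$ is injective, because a nonzero constant-coefficient operator annihilates no nonzero compactly supported function.

**(c).** The interval $(B-b,\,L-B+b)$ is longer than $2(b+B)$, and all of its placebo thresholds are checked. By (a), $f$ is a polynomial of degree at most $q$ there. Subtract this polynomial and choose $g=0$ on that interval.

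Suppose $g=0$ on $(x_0,x_1)$, where $x_1-x_0>2B$ and $x_1<L$. Then (B2) gives $a_B^+(D)g=0$ from just below $x_1$ up to $\min\{x_1+B,L\}$. Uniqueness for this differential equation gives $g=0$ there. Repeating this step, and its mirror image, gives $g=0$ on $(0,L)$. ∎

### B.4 Proof of Corollary 2

Choose $\eta\in(0,B/2)$ such that every other candidate is below $B-\eta$. On $(-\infty,3B/2]$, take $g$ smooth and supported in $(B-\eta,B+\eta)$, with $a_B^+(D)g(B)=1$. Continue $g$ to the right, in steps of length $B$, by solving

$$a_B^+(D)g(x)=a_B^-(D)g(x-2B)-a_B^0(D)g(x-B)$$

with zero initial data at $3B/2$. The right side vanishes near that point, so $g$ is smooth.

Let $f=D^dg$. By (B2), $P_Bf(0)=1$ and $P_Bf(t)=0$ for $|t|\ge B$. Since $f=0$ below $B-\eta$, the other candidates have no real bias. If one of them had zero placebo bias throughout, Theorem 3(c) would make $f$ a polynomial on $(0,L)$, and hence zero. This contradicts $P_Bf(0)=1$. ∎

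## Appendix C: Proofs for Section 4

**Proof of Theorem 4.**

*Upper bound.* Let $f\in\mathcal F_s$ with $\Delta(f)\le\delta$, and put $\varepsilon=\delta^{1/(s+\gamma+3/2)}$. By Theorem 3(a) and integration by parts, there is a polynomial $\pi_+$ of degree at most $q$ such that $e=f-\pi_+$ satisfies

$$\Big|\int e\chi\Big|\le C\delta\,\|\chi^{(\gamma+1)}\|_2\qquad\text{for all }\chi\in C_c^\infty(0,L).\tag{C1}$$

Since $s>q$, we also have $|e^{(s)}|\le1$.

For $0\le j<s$, choose $\chi_j\in C_c^\infty(0,1)$ with $\int u^i\chi_j(u)\,du=j!\,\mathbf 1(i=j)$ for all $0\le i<s$. For $x\in[0,c]$ and small $\varepsilon$, Taylor's theorem gives

$$e^{(j)}(x)=\varepsilon^{-j-1}\int e(y)\,\chi_j\Big(\frac{y-x}{\varepsilon}\Big)dy+O(\varepsilon^{s-j}).$$

By (C1), the first term is $O(\delta\varepsilon^{-j-\gamma-3/2})=O(\varepsilon^{s-j})$.

The same argument on the left gives a polynomial $\pi_-$. Because $f$ is $C^s$ across zero, $(\pi_+-\pi_-)^{(j)}(0)=O(\varepsilon^{s-j})$. Using $P_c\pi_-(0)=0$,

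$$P_cf(0)=\sum_{j\le q}\frac{\mu_jc^j}{j!}(\pi_+-\pi_-)^{(j)}(0)+O(\varepsilon^s).$$

Only $j=0$ and $j=r$ contribute. The bias is therefore $O(\varepsilon^{s-r})=O(\delta^\lambda)$.

*Lower bound.* Let $\sigma$ be smooth, equal to 0 below $-1$ and to 1 above $1$. Set

$$f(x)=\kappa\,\varepsilon^{s-r}x^r\sigma(x/\varepsilon).$$

Since $s>r$, a small fixed $\kappa>0$ puts $f$ in $\mathcal F_s$ for every $\varepsilon$.

On each side of zero, $f$ differs from a polynomial of degree at most $q$ only within $\varepsilon$ of zero, and there by $O(\varepsilon^s)$. For $c'\in\mathcal B$, the placebo bias is thus zero unless $c'\le|t|\le c'+\varepsilon$. At those thresholds, the discrepancy covers a length of at most $\varepsilon$ at the edge of the window, where $K=O(\varepsilon^\gamma)$. The placebo bias there is $O(\varepsilon^{s+\gamma+1})$, so $\Delta(f)=O(\varepsilon^{s+\gamma+3/2})$.

The real bias is $\kappa\mu_rc^r\varepsilon^{s-r}+O(\varepsilon^{s+1})$, and $\mu_r\ne0$. Taking $\varepsilon$ to be a small multiple of $\delta^{1/(s+\gamma+3/2)}$ completes the proof. ∎

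**Proof of Corollary 3.** The placebo estimates equal the placebo biases plus $n^{-1/2}Z$, where $Z$ is a fixed nonzero centered Gaussian element of $L^2$. Its norm has a continuous distribution. By the triangle inequality, power tends to 1 if $\sqrt n\,\Delta(f_n)\to\infty$, and to $\alpha$ if $\sqrt n\,\Delta(f_n)\to0$.

If $n^{\lambda/2}|P_cf_n(0)|\to\infty$, the upper bound in Theorem 4 gives the first case. The lower bound supplies $f_n$ with bias at least $\beta_n$ and $\Delta(f_n)=O(\beta_n^{1/\lambda})=o(n^{-1/2})$, which is the second. ∎
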